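# Uniqueness of the Local Likelihood for Categorical and Gaussian Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent observations, a local likelihood multiplies each log-density by its kernel weight. For correlated observations the weights can be inserted in many ways, and the choice has been regarded as problem-specific. We prove that the classical properties of local likelihood leave exactly one choice. Two classes of smooth criteria are treated: criteria of arbitrary form, defined for all positive joint distributions of categorical responses, and criteria quadratic in the residuals, defined for all nonsingular normal distributions. Suppose that a criterion has an unbiased score, reduces to the usual local likelihood under independence, ignores observations of weight zero, and is continuous in the weights together with its score. Then three statements are equivalent: (i) the weighted information identity holds; (ii) the likelihood ratio statistic for a simple hypothesis in the unrestricted model has a parameter-free limit law; (iii) the criterion is the nested likelihood of Anderes and Stein (2011), which conditions each observation on those of larger weight. The proof also gives a converse of Wilks' theorem on finite sample spaces: a smooth criterion with an unbiased score has property (ii) only if it is a weighted factorization of the true likelihood. Consequences for nonparametric mixed-effects models are given.

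**Key Words:** Bartlett Identities; Composite Likelihood; Local Likelihood; Longitudinal Data; Nonparametric Mixed-Effects Model; Wilks Phenomenon.

## 1 Introduction

Repeated measurements on a subject are usually correlated, and their distribution changes over time. A standard description of such data is the nonparametric mixed-effects (NPME) model

$$y_i(t_{ij})=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_i(t_{ij}),\qquad i=1,\ldots,m,\quad j=1,\ldots,n_i, \tag{1.1}$$

with population curve $\eta$, random-effect curves $v_i$ and measurement errors $\varepsilon_i$. To fit the model near a time $t$, one would like to use local likelihood (Tibshirani and Hastie, 1987; Staniswalis, 1989; Fan, Farmen and Gijbels, 1998). For independent responses with densities $q_j$ and kernel weights $w_j$, the local log-likelihood is $\sum_jw_j\log q_j(y_j)$. A longitudinal subject, however, contributes several weights and only one joint density.

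Several ways around this difficulty have been used. Hoover et al. (1998) smooth as if the observations were independent. Lin and Carroll (2000) combine the kernel matrix with an inverse working covariance. Wu and Zhang (2002) weight the residual term of a linear mixed-effects model. Wang (2003) uses fitted residuals from outside the window. Park and Wu (2004) sought a general local likelihood for longitudinal data. They wrote down three versions, observed that these give different estimators, and concluded that the form depends on the problem. They also attributed the good performance of their method partly to its preserving the properties of a likelihood.

This raises the question studied here: which ways of weighting a joint likelihood do preserve those properties? For categorical responses, and for Gaussian criteria quadratic in the residuals, we show that there is exactly one. Label the visits so that $w_1\ge\cdots\ge w_n$. Under the assumptions of Section 3, the criterion must be

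$$\ell^*_w(q,y)=\sum_{k=1}^n w_k\log q(y_k\mid y_1,\ldots,y_{k-1}). \tag{1.2}$$

Formula (1.2) is due to Anderes and Stein (2011), who proposed it for nonstationary random fields. That it has the required properties follows from the martingale argument behind partial likelihood (Cox, 1975). Our contribution is the converse, which to our knowledge is new. In the categorical case we start from an arbitrary smooth function of the joint distribution and the data. The conditional densities and their order are both conclusions. We do not even assume that unit weights give the joint log-likelihood.

Earlier characterizations of the logarithmic score and its relatives (Bernardo, 1979; Parry, Dawid and Lauritzen, 2012; Dawid, Lauritzen and Parry, 2012) assume that the score depends on the density only at or near the observed point. That assumption is unavailable here, since a marginal density involves distant points of the joint sample space. The weighted scoring rules of Holzmann and Klar (2017) weight regions of the sample space, whereas a kernel weights coordinates.

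Ratio statistics from working likelihoods are known to converge to weighted sums of chi-squared variables, with weights that generally depend on the parameter (Kent, 1982; Varin, Reid and Firth, 2011). A parameter-free limit is called a Wilks phenomenon (Fan, Zhang and Zhang, 2001). For the unrestricted model on a finite sample space, we determine all smooth criteria with unbiased scores for which it occurs.

Section 2 defines the criteria and describes the nested estimator. Section 3 states the uniqueness theorems. Section 4 returns to the NPME model, and Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Methods of Estimation: Weighting a Joint Likelihood

### 2.1 Local Likelihood Criteria

Consider one subject with responses $y=(y_1,\ldots,y_n)$ and weights $w\in[0,1]^n$. Typically $w_j=K\{(t_j-t)/h\}/K(0)$ for a symmetric unimodal kernel $K$. A *criterion* is a function $\ell(q,y)$ of the data and of a candidate joint distribution $q$ in a family $\mathcal Q$. A *weighting rule* assigns a criterion $\ell_w$ to each $w$. A local parametric model $q_\theta$ is fitted by summing $\ell_w(q_\theta,y)$ over subjects and maximizing in $\theta$. We study two cases.

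**Case I (categorical responses).** Each $y_j$ lies in a finite set $\mathcal Y_j$ with at least two elements, and $\mathcal Q$ consists of all positive distributions on $\prod_j\mathcal Y_j$. A criterion is any function that is three times continuously differentiable in $q$.

**Case II (Gaussian responses).** The family $\mathcal Q$ consists of all $N(\mu,V)$ with $V$ positive definite. A criterion is any function

$$\ell(q,y)=-\tfrac12(y-\mu)^T\Omega(V)(y-\mu)-c(V), \tag{2.1}$$

where the symmetric matrix $\Omega$ and the scalar $c$ are three times continuously differentiable.

At distinct visit times, the Gaussian version of (1.1) generates every distribution in Case II, because the mean and covariance functions are unspecified. The local marginal likelihood of Park and Wu (2004, equation (2.7)) has the form (2.1), with

$$\Omega_w(V)=W^{1/2}V^{-1}W^{1/2},\qquad W=\operatorname{diag}(w). \tag{2.2}$$

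### 2.2 Nested Local Likelihood Estimation

Let $q_S$ be the marginal density of $y_S=(y_j:j\in S)$, with $q_\emptyset=1$, and let $S(u)=\{j:w_j\ge u\}$. Summation by parts turns (1.2) into

$$\ell^*_w(q,y)=\int_0^1\log q_{S(u)}(y_{S(u)})\,du. \tag{2.3}$$

Thus $\ell_w^*$ averages ordinary log-likelihoods over nested windows, and we call it the *nested likelihood*. It is the Lovász (1983) extension of the set function $S\mapsto\log q_S(y_S)$. It is continuous in $w$, unaffected by how ties are broken, and additive over independent subjects. In Case II it has the form (2.1).

The local polynomial approximation to (1.1) is $y_k=X_k^T(\beta+b)+\varepsilon_k$, where $X_k=\{1,t_k-t,\ldots,(t_k-t)^p\}^T$, $b\sim N(0,D)$ and $\varepsilon_k\sim N(0,\sigma_k^2)$. For this model $\ell_w^*$ is computed by a Kalman filter that takes the visits in order of distance from $t$. Starting from $\hat b_0=0$ and $D_0=D$, put

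$$e_k=y_k-X_k^T(\beta+\hat b_{k-1}),\qquad f_k=X_k^TD_{k-1}X_k+\sigma_k^2,$$

$$\hat b_k=\hat b_{k-1}+D_{k-1}X_ke_k/f_k,\qquad D_k=D_{k-1}-D_{k-1}X_kX_k^TD_{k-1}/f_k.$$

Then $\ell_w^*=-\frac12\sum_kw_k\{\log(2\pi f_k)+e_k^2/f_k\}$. This is a single objective for $\beta$ and the variance components.

## 3 Uniqueness Theory

Dots denote derivatives in a smooth parametrization of $\mathcal Q$, and $w^2=(w_1^2,\ldots,w_n^2)$. Our basic assumptions, for all $q$ and $w$, are the following.

**a.** *Unbiased score.* $E_q\dot\ell_w(q,y)=0$.

**b.** *Agreement under independence.* As $q=\prod_jq_j$ ranges over the product distributions in $\mathcal Q$, the difference $\ell_w(q,y)-\sum_jw_j\log q_j(y_j)$ does not depend on $q$.

**c.** *Locality.* If $w_j=0$, then $\ell_w(q,y)$ does not depend on $y_j$.

**d.** *Continuity.* For fixed $(q,y)$, both $\ell_w$ and $\dot\ell_w$ are continuous in $w$.

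These hold for many rules, including working independence. The next two properties distinguish a likelihood from a general estimating criterion. The classical local likelihood has both within the family of product distributions.

**e.** *Weighted information identity.* $\operatorname{Var}_q(\dot\ell_w)=-E_q\ddot\ell_{w^2}$.

**f.** *Wilks property.* Let $y^{(1)},\ldots,y^{(m)}$ be independent subjects with distribution $q$ and common weights $w$, and let $\hat q$ be the ordinary maximum likelihood estimate in $\mathcal Q$. As $m\to\infty$, the limit law of

$$\Lambda_m=2\sum_{i=1}^m\{\ell_w(\hat q,y^{(i)})-\ell_w(q,y^{(i)})\}$$

does not depend on $q$.

Under **a**, the estimate $\hat q$ solves the score equation of $\ell_w$, and the limit in **f** exists; see the Appendix. Properties **a** and **e** pass to every smooth parametric submodel. They give the familiar variance formula $J_w^{-1}J_{w^2}J_w^{-1}$ of local likelihood, where $J_w=-E\ddot\ell_w$.

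**Theorem 3.1** (Cases I and II) *Under the assumptions* (**a**–**d**), *the following are equivalent.*

*(i) The rule satisfies the weighted information identity* **e**.

*(ii) The rule has the Wilks property* **f**.

*(iii) For every $w$, the difference $\ell_w(q,y)-\ell_w^*(q,y)$ does not depend on $q$.*

*The nested likelihood satisfies all of* (**a**–**f**). *If $w_1\ge\cdots\ge w_n$, its statistic $\Lambda_m$ converges in distribution to $\sum_kw_k\chi^2_{d_k}$, with independent terms. Here $d_k=(|\mathcal Y_k|-1)\prod_{j<k}|\mathcal Y_j|$ in Case I, and $d_k=k+1$ in Case II.*

For $n\ge2$, none of **b**, **c** and **d** can be dropped. The rule $\ell^*_{w^2}$ fails only **b**. Conditioning each visit on all earlier visits in calendar order fails only **c**. Conditioning it on the earlier visits of positive weight fails only **d**.

The nested likelihood has a corner where two weights cross. When the largest weights $w_1$ and $w_2$ are equal and exceed the others, its one-sided derivatives in $w_1$ are $\log q(y_1)$ and $\log q(y_1\mid y_2)$. Consequently, for $n\ge2$, no rule that is differentiable in the positive weights can satisfy (**a**–**d**) together with **e** or **f**.

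In the Gaussian case, all solutions can be listed without locality or continuity.

**Theorem 3.2** (Case II) *Fix one vector $w$ with distinct entries, and let a criterion $\ell$ satisfy* **a** *and* **b**. *Suppose that $\ell$ satisfies* **f**, *or that $\operatorname{Var}_q(\dot\ell)$ is the expected negative Hessian of some criterion satisfying* **a**. *Then, up to a term free of $q$,*

$$\ell(q,y)=\sum_{k=1}^nw_{\pi(k)}\log q\big(y_{\pi(k)}\mid y_{\pi(1)},\ldots,y_{\pi(k-1)}\big) \tag{3.1}$$

*for a permutation $\pi$. Conversely, each of these $n!$ criteria has all the stated properties.*

The next result is a converse of Wilks' theorem. It involves no kernel weights and, on taking $n=1$, applies to any finite sample space. Following Lindsay (1982), call a criterion *information unbiased* if it satisfies **a** and $\operatorname{Var}_q(\dot\ell)=-E_q\ddot\ell$.

**Theorem 3.3** (Case I) *A criterion satisfying* **a** *has the Wilks property if and only if, up to a term free of $q$,*

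$$\ell(q,y)=\sum_{k=1}^r\lambda_k\log L_k(q,y),\qquad \prod_{k=1}^rL_k(q,y)=q(y), \tag{3.2}$$

*where the $\lambda_k$ are constants and each $\log L_k$ is an information unbiased criterion. In addition:*

*(i) The factors can be chosen so that $L_k(q,\cdot)$ maximizes $E_q\log L$ over the positive members $L$ of an affine space of functions that does not depend on $q$.*

*(ii) If two criteria satisfying* **a** *and* **f** *have the same score function at one $q$, then their difference does not depend on $q$.*

Products of powers of marginal and conditional densities are the usual composite likelihoods. For them we obtain an explicit answer.

**Corollary 3.4** (Case I) *Let $\ell=\sum_{S\ne\emptyset}c_S\log q_S(y_S)$ with real constants $c_S$. Then $\ell$ has the Wilks property if and only if the sets with $c_S\ne0$ are nested. If they are not nested, $\ell$ is not information unbiased either.*

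Theorem 3.1 also extends to continuous non-Gaussian responses, for rules that respect grouping.

**Corollary 3.5** *Consider the densities on $[0,1)^n$ that are bounded away from zero and are uniform limits of dyadic histograms. Let $\ell_w(q,y)$ be continuous in $q$ for the uniform norm. For each dyadic grid, suppose that $\ell_w(q,\cdot)$ is constant on the cells whenever $q$ is, and that the resulting Case I rule satisfies* (**a**–**d**) *and one of* **e**, **f**. *Then $\ell_w-\ell_w^*$ does not depend on $q$.*

## 4 Application to the NPME Model

Park and Wu (2004) use (2.2) to estimate $\beta$ for a given covariance, and obtain the variance components from a differently weighted model. One might hope to use (2.2) for both purposes by adjusting its determinant term. For an unrestricted covariance this is impossible.

**Theorem 4.1** (Case II) *If the weights are not all equal, no choice of $c(V)$ gives the criterion (2.1)–(2.2) an unbiased score.*

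We next compare estimators of $\eta(t)$, the first coordinate of $\beta$, when the covariance is known. Stack the data from all subjects and write

$$y\sim N(X\beta+\delta,V).$$

Here $X$ is the local polynomial design, assumed to have full column rank, $\delta$ is the approximation error, and $V$ is any positive definite matrix. Let $S_1\subset\cdots\subset S_R$ be the distinct nonempty windows $\{(i,j):|t_{ij}-t|\le h\}$, $h\ge0$.

We measure lack of fit by twice the Kullback–Leibler divergence in each window, in the spirit of the small modelling bias condition of Spokoiny (2009):

$$\delta_{S_r}^TV_{S_r}^{-1}\delta_{S_r}\le\Delta_r,\qquad r=1,\ldots,R. \tag{4.1}$$

Let $\hat\beta_w$ maximize the nested likelihood, for weights in $[0,1]$ that are a nonincreasing function of distance from $t$.

**Theorem 4.2** *For known $V$, the following hold.*

*(i) For $0<u\le1$, let $I(u)$ be the Fisher information about $\beta$ in the observations with weight at least $u$. If $I(u)$ is nonsingular, then $\operatorname{Var}(\hat\beta_w)\preceq u^{-1}I(u)^{-1}$.*

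*(ii) For any positive $\Delta_1,\ldots,\Delta_R$, there are nonincreasing weights such that the first coordinate of $\hat\beta_w$ is minimax among all linear estimators of $\eta(t)$. The risk is mean squared error, maximized over all $\beta$ and all $\delta$ satisfying (4.1).*

By (i), the variance is at most twice the Cramér–Rao bound for the half-height window, whatever the correlation. The estimator based on (2.2) has no such guarantee.

For example, take $p=0$ and $V_i=\gamma\mathbf 1\mathbf 1^T+\sigma^2I$ with $\gamma>0$. Give the first subject two visits with weights $1$ and $1/2$, and every other subject one visit with weight $1$. As $\sigma\to0$, the first subject's matrix (2.2) satisfies $\sigma^2\Omega\to gg^T/2$, where $g=(1,-2^{-1/2})^T$, while the other matrices stay bounded. The estimator therefore approaches $g^Ty_1/g^T\mathbf 1$, and its variance tends to $\gamma$. The variance of the nested estimator is at most $(\gamma+\sigma^2)/m$.

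## 5 Concluding Remarks

In Cases I and II, under (**a**–**d**), either of two classical properties determines how kernel weights enter a joint likelihood. The visits must be ordered by weight, and each must be conditioned on those before it in that order.

The result concerns rules defined on the whole of either family and depending only on the distribution of the responses. It does not exclude constructions for one special covariance structure, or data-dependent adjustments made after fitting, such as those of Chandler and Bate (2007). Property **f** refers to the unrestricted model. In a submodel, the limit law involves the eigenvalues of $J_w^{-1}J_{w^2}$, which may depend on the parameter.

We make no efficiency claim against the estimator of Wang (2003) over smoothness classes. That estimator uses observations outside the window and so gives up assumption **c**.

## Appendix

**Preliminaries.** Both families are minimal regular exponential families. The sufficient statistic $s(y)\in\mathbb R^d$ consists of all but one of the cell indicators in Case I, and of the $y_j$ and $y_jy_k$, $j\le k$, in Case II. We use the mean parameter $\tau=E_qs(y)$, which ranges over an open convex set. In derivatives with respect to $\tau$, directions are held fixed in $\mathbb R^d$.

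Every criterion has the form $\alpha(\tau)+\xi(\tau)^Ts(y)$. Put $H(\tau)=E_q\ell(q,y)$. Assumption **a** says that $\nabla H=\xi$. Hence $H$ is four times continuously differentiable, and

$$\ell(q,y)=H(\tau)+\nabla H(\tau)^T\{s(y)-\tau\}. \tag{A.1}$$

This is the representation of Savage (1971). Let $F$ be the function $H$ belonging to the ordinary log-likelihood, so that $F''=\operatorname{Cov}(s)^{-1}$.

At a given $\tau$, we identify a direction $a$ with its ordinary score $F''(a,s(y)-\tau)$. The *scores* are all centered functions in Case I, and all centered polynomials of degree at most two in Case II. Writing directional derivatives as subscripts, we have the standard identities (Amari and Nagaoka, 2000)

$$\langle a,b\rangle:=F_{ab}=E(ab),\qquad F_{abc}=-E(abc).$$

Define $T=(F'')^{-1}H''$, which is self-adjoint for this inner product. By (A.1), the score of $\ell$ in direction $a$ is $Ta$, and $-E\,\partial_a\partial_b\ell=\langle Ta,b\rangle$. Thus $T$ determines $\ell$ up to a term free of $q$, and

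$$\text{property e holds if and only if }T_w^2=T_{w^2}. \tag{A.2}$$

The estimate $\hat\tau$ is the sample mean of $s$ and lies in the parameter set with probability tending to one. By (A.1), it solves the score equation of $\ell$, and

$$\Lambda_m=2m\{H(\hat\tau)-H(\tau)-\nabla H(\tau)^T(\hat\tau-\tau)\}.$$

This converges in distribution to a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $T$. The cumulants of the limit determine $\operatorname{tr}T^r$ for all $r\geq 1$. Therefore

$$\text{property f holds if and only if the eigenvalues of }T\text{, with multiplicities, are constant.} \tag{A.3}$$

Let $Q_k=E(\cdot\mid y_{\le k})-E(\cdot\mid y_{<k})$. In both cases these are mutually orthogonal projections on the scores, with sum $I$ and ranks $d_k$. The score of a marginal density is the conditional expectation of the joint score. So the sequential criterion $\sum_kw_k\log q(y_k\mid y_{<k})$ satisfies **a** and has operator

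$$T^*=\sum_kw_kQ_k. \tag{A.4}$$

By (A.2) and (A.3), it satisfies **e** and **f**, with the stated limit law. The vectors $w$ and $w^2$ have the same order, and **b**, **c**, **d** are immediate from (2.3). This proves the sufficiency assertions of Theorems 3.1 and 3.2.

For the converses, write $\mathcal E_\lambda$ for an eigenspace of $T$ and $\lambda_a$ for the eigenvalue of an eigenvector $a$. We shall show that each of **e** and **f** implies the following relation among eigenvectors, at every $\tau$:

$$H_{abc}=\lambda_aF_{abc}\qquad\text{whenever }\lambda_b\ne\lambda_c. \tag{S}$$

If all three eigenvalues differ, (S) gives $\lambda_aF_{abc}=\lambda_bF_{abc}$, so $E(abc)=0$. In particular, (S) implies a product rule:

$$a\in\mathcal E_\lambda,\quad b\in\mathcal E_{\lambda'},\quad\lambda\ne\lambda',\quad ab\text{ a score}\quad\Longrightarrow\quad ab\in\mathcal E_\lambda+\mathcal E_{\lambda'}. \tag{A.5}$$

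All criteria in the lemmas below satisfy **a**.

**Lemma A.1** *If $T^2$ is the operator of a criterion satisfying* **a**, *then (S) holds.*

*Proof.* There is a function $G$ with $G''=H''(F'')^{-1}H''$. Differentiating in direction $c$ gives

$$G_{abc}=(\lambda_a+\lambda_b)H_{abc}-\lambda_a\lambda_bF_{abc}.$$

Interchange $b$ and $c$ and subtract. The result is $(\lambda_b-\lambda_c)(H_{abc}-\lambda_aF_{abc})=0$. ∎

The next identity, and the sign argument that follows it, are modelled on Cartan's (1938) formula for hypersurfaces with constant principal curvatures.

**Lemma A.2** *Suppose that the eigenvalues of $T$ are constant. Then*

$$H_{aa'b}=\lambda F_{aa'b}\qquad\text{for }a,a'\in\mathcal E_\lambda\text{ and all }b. \tag{A.6}$$

*If $a,b$ are eigenvectors with $\lambda_a\ne\lambda_b$, and $c$ runs over an orthonormal eigenbasis, then*

$$\sum_{c:\,\lambda_c\ne\lambda_a,\lambda_b}\frac{(H_{abc}-\lambda_cF_{abc})^2}{(\lambda_c-\lambda_a)(\lambda_c-\lambda_b)}=\varrho(a,b),\qquad \varrho(a,b):=\sum_cF_{abc}^2-\tfrac12F_{aabb}. \tag{A.7}$$

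*Proof.* The Hessian of $H-\lambda F$ has constant rank. Write its value at $\tau+\epsilon b$ in blocks $M_{11},M_{12},M_{22}$, relative to the decomposition $\mathcal E_\lambda\oplus\mathcal E_\lambda^\perp$ at $\tau$. At $\epsilon=0$ the first two blocks vanish and the third is invertible. Constancy of the rank forces

$$M_{11}=M_{12}M_{22}^{-1}M_{12}^T$$

for small $\epsilon$. The terms of order $\epsilon$ give (A.6). With $g_c(z)=(H_{abc}-zF_{abc})^2$, the terms of order $\epsilon^2$ give

$$H_{aabb}-\lambda_aF_{aabb}=2\sum_{c:\,\lambda_c\ne\lambda_a}\frac{g_c(\lambda_a)}{\lambda_c-\lambda_a}.$$

Subtract the same equation with $a$ and $b$ interchanged, and divide by $2(\lambda_b-\lambda_a)$. The left side becomes $F_{aabb}/2$. On the right, a vector $c$ with $\lambda_c\in\{\lambda_a,\lambda_b\}$ contributes $F_{abc}^2$, by (A.6). Any other $c$ contributes

$$\frac{g_c(\lambda_a)}{(\lambda_a-\lambda_b)(\lambda_a-\lambda_c)}+\frac{g_c(\lambda_b)}{(\lambda_b-\lambda_a)(\lambda_b-\lambda_c)}=F_{abc}^2-\frac{g_c(\lambda_c)}{(\lambda_c-\lambda_a)(\lambda_c-\lambda_b)}.$$

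The equality holds because the second divided difference of the quadratic $g_c$ is its leading coefficient. Summing over $c$ gives (A.7). ∎

**Lemma A.3** *Property* **f** *implies (S) in Case I. It implies (S) in Case II if* **b** *holds with distinct weights.*

*Proof.* Fix $\tau$.

*Step 1: a sign argument.* Let $\mathcal B$ be an orthonormal eigenbasis. Suppose that a subset $\mathcal B_0$ has two properties:

1. $\varrho(a,b)=0$ whenever $a\in\mathcal B_0$, $b\in\mathcal B$ and $\lambda_a\ne\lambda_b$.
2. $F_{abc}=0$ whenever exactly one of $a,b,c\in\mathcal B$ lies in $\mathcal B_0$.

We claim that $H_{abc}=F_{abc}=0$ for every triple in $\mathcal B$ that meets $\mathcal B_0$ and has three different eigenvalues.

Call a pair $\{a,b\}$ admissible if it meets $\mathcal B_0$ and $\lambda_a\ne\lambda_b$. We first show that every admissible pair satisfies

$$H_{abc}=\lambda_cF_{abc}\qquad\text{for all }c\in\mathcal B\text{ with }\lambda_c\ne\lambda_a,\lambda_b. \tag{A.8}$$

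Use induction on the number of distinct eigenvalues strictly between $\lambda_a$ and $\lambda_b$. Say $a\in\mathcal B_0$, and let $\lambda_c$ lie strictly between the two. The induction hypothesis for $\{a,c\}$ gives $H_{abc}=\lambda_bF_{abc}$. If $\{b,c\}$ is admissible, the hypothesis also gives $H_{abc}=\lambda_aF_{abc}$, so $F_{abc}=0$. Otherwise $F_{abc}=0$ by property 2. In either event $H_{abc}=F_{abc}=0$.

Thus all terms of (A.7) with negative denominators vanish; in the base case there are no such terms. The remaining terms are nonnegative and sum to zero, which proves (A.8).

Now take any triple with three different eigenvalues and $a\in\mathcal B_0$. Applying (A.8) to $\{a,b\}$ and to $\{a,c\}$ proves the claim. If $\mathcal B_0=\mathcal B$, the claim and (A.6) give (S).

*Step 2: Case I.* Here $F=\sum_yq(y)\log q(y)$, so $F_{aabb}=2E(a^2b^2)$. If $a\perp b$, then $ab$ is a score, and Parseval's identity gives $\sum_cF_{abc}^2=E(a^2b^2)$. Hence $\varrho(a,b)=0$, and Step 1 applies with $\mathcal B_0=\mathcal B$.

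*Step 3: coordinates in Case II.* By (2.1), $T$ preserves the linear scores and acts on mean directions by $V\Omega(V)$. The eigenvalues of this matrix are continuous in $V$ and lie in a fixed finite set. They are therefore constant, and by **b** they are $w_1,\ldots,w_n$.

Choose orthonormal linear scores $x_i\in\mathcal E_{w_i}$ at the given $\tau$, and use them as new coordinates for the data. In these coordinates, $\mu=0$, $V=I$ and $\Omega=\operatorname{diag}(w)$ at that point.

The simple eigenvalues of $V\Omega(V)$ have zero derivative in any covariance direction $B$. Hence $-(\partial_B\Omega)_{ii}=w_iB_{ii}$. The ordinary score $b$ in this direction is the centered version of $x^TBx/2$, and $Tb$ is the centered version of $-x^T(\partial_B\Omega)x/2$. So $\langle Tb,x_i^2-1\rangle=w_i\langle b,x_i^2-1\rangle$. Both sides vanish when $b$ is linear. It follows that

$$x_i^2-1\in\mathcal E_{w_i}.$$

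Up to a constant, $F=-\frac12\log\det M$, where $M$ is the second moment matrix of $(1,x_1,\ldots,x_n)$, indexed from $0$. Directions are symmetric matrices with zero $(0,0)$ entry. At $M=I$,

$$F_{AB}=\tfrac12\operatorname{tr}AB,\qquad F_{ABC}=-\operatorname{tr}ABC,\qquad F_{AABB}=2\operatorname{tr}A^2B^2+\operatorname{tr}ABAB.$$

Parseval's identity gives $\sum_CF_{ABC}^2=\frac12\operatorname{tr}\{(AB+BA)^2\}-2\{(AB)_{00}\}^2$. Therefore

$$\varrho(A,B)=\tfrac12\operatorname{tr}ABAB-2\{(AB)_{00}\}^2.$$

With $e_i$ the coordinate vectors, put $A^{ij}=e_ie_j^T+e_je_i^T$. The direction $A^{0i}$ has score $x_i$, and for $i,j\ge1$ the direction $A^{ij}$ has score $x_ix_j-E(x_ix_j)$. Also,

$$\operatorname{tr}A^{ij}BA^{ij}B=2B_{ij}^2+2B_{ii}B_{jj}.$$

Since $B_{00}=0$, we obtain $\varrho(x_i,b)=0$ for every $b\perp x_i$. We also obtain $\varrho(A^{ij},A^{kl})=0$ for different unordered pairs of positive indices.

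*Step 4: conclusion in Case II.* Complete $\mathcal B_0=\{x_1,\ldots,x_n\}$ to an orthonormal eigenbasis. The added vectors are even functions of $x$, so property 2 holds. Step 1 then gives $x_ix_j\in\mathcal E_{w_i}+\mathcal E_{w_j}$ for $i\ne j$.

We show that $x_ix_j$ is an eigenvector. Let $b$ be the centered monomial $x_kx_l$ for a different unordered pair, possibly with $k=l$. One of $i,j$, say $i$, is not in $\{k,l\}$. Now $(T-w_jI)(x_ix_j)$ lies in $\mathcal E_{w_i}$, which is orthogonal to $b\in\mathcal E_{w_k}+\mathcal E_{w_l}$. Hence $T(x_ix_j)\perp b$. It is also orthogonal to the linear scores, so it is a multiple of $x_ix_j$.

The normalized centered monomials thus form an eigenbasis, and $\varrho$ vanishes on each pair of different members. Step 1 with $\mathcal B_0=\mathcal B$ gives (S). ∎

The next lemma shows that (S) determines how eigenspaces move with $q$.

**Lemma A.4** *Assume (S). On an open set, let $P$ be the spectral projection of $T$ for the eigenvalues in a fixed interval whose endpoints are never eigenvalues. Put $\bar P=I-P$ and $\Gamma_c=(F'')^{-1}\partial_cF''$. Then*

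$$\partial_cP=P\,\Gamma_{Pc}\,\bar P-\bar P\,\Gamma_{\bar Pc}\,P. \tag{A.9}$$

*Two solutions of (A.9) on a connected open set that agree at one point agree everywhere on it.*

*Proof.* The projection is continuously differentiable, by the contour integral formula for spectral projections. For eigenvectors $a,b,c$,

$$\langle(\partial_cT)a,b\rangle=H_{abc}-\lambda_aF_{abc}.$$

So (S) implies $\bar P\,\partial_cT=0$ whenever $c$ is in the range of $P$. Fix such a $c$.

Differentiating $TP=PT$ and multiplying on the left by $\bar P$ shows that $N=\bar P\,\partial_cP$ commutes with $T$. Differentiating $P^2=P$ shows that $N=\bar PNP$ and $P(\partial_cP)P=0$. The restrictions of $T$ to the ranges of $P$ and $\bar P$ have disjoint spectra. Hence $N=0$ and $\partial_cP=P(\partial_cP)\bar P$.

The matrix $F''P$ is symmetric, so $\Gamma_cP+\partial_cP$ is self-adjoint. Its two off-diagonal blocks are $\partial_cP$ and $\bar P\Gamma_cP$. Therefore $\partial_cP=P\Gamma_c\bar P$.

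Interchanging $P$ and $\bar P$ treats $c$ in the range of $\bar P$, and linearity gives (A.9). Along a smooth path, (A.9) is an ordinary differential equation whose right side is polynomial in $P$. Its solutions are unique. ∎

Let $q^0$ be the uniform distribution in Case I and $N(0,I)$ in Case II.

**Lemma A.5** *Assume (S) and* **b**, *with distinct weights in any order. If $T$ equals the operator $T^*$ of (A.4) at $q^0$, then $T=T^*$ everywhere.*

*Proof.* Parametrize $q$ by $\theta=(\theta_1,\ldots,\theta_n)$, where $\theta_k$ specifies the conditional law of $y_k$ given $y_{<k}$. In Case I it is the table of conditional probabilities. In Case II it consists of the intercept, slopes and log residual variance. Let $\theta^0$ correspond to $q^0$.

For $\rho>0$, define $U_\rho$ as follows. In Case I, every conditional probability in $\theta_k$ exceeds $e^{-\rho}/|\mathcal Y_k|$. In Case II, every coordinate of $\theta$ lies in $(-\rho,\rho)$. Each $U_\rho$ is a relatively compact product of open convex sets, one for each $\theta_k$. These sets exhaust $\mathcal Q$, and their closures decrease to $\overline U_0:=\{\theta^0\}$ as $\rho\downarrow0$.

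Suppose that $\rho^*=\sup\{\rho\ge 0:T=T^*\text{ on }\overline U_\rho\}$ is finite. By continuity, $T=T^*$ on $\overline U_{\rho^*}$. Choose disjoint open intervals around the $w_k$. By compactness, there is $\rho>\rho^*$ such that all eigenvalues of $T$ stay in these intervals on $U=U_\rho$.

The operator $T^*$ satisfies (S), by Lemma A.1. Lemma A.4 therefore shows that the spectral projection of $T$ for the $k$th interval equals $Q_k$ throughout $U$.

An ordinary score for $\theta_k$ lies in the range of $Q_k$, and $T$ preserves that range. Hence, on $U$, the derivative $\partial_{\theta_k}\ell$ depends on $y$ only through $y_{\le k}$, and

$$E_{\theta_k}(\partial_{\theta_k}\ell\mid y_{<k})=0. \tag{A.10}$$

For $j<k$, the mixed derivative $\partial_{\theta_j}\partial_{\theta_k}\ell$ thus depends only on $y_{\le j}$. Differentiating (A.10) in $\theta_j$ shows that its conditional mean given $y_{<k}$ is zero. So it vanishes, and on $U$,

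$$\ell(\theta,y)-\ell(\theta^0,y)=\sum_k\ell_k(\theta_k;y_{\le k}),\qquad \ell_k(\theta_k^0;\cdot)=0.$$

Fix $k$ and a value $z$ of $y_{<k}$. Let $s_k(y_k)$ be the sufficient statistic for the single response $y_k$, and let $\psi(\theta_k)$ be its conditional mean given $z$. We can write

$$\ell_k(\theta_k;z,y_k)=\phi(\theta_k)+\zeta(\theta_k)^T\{s_k(y_k)-\psi(\theta_k)\}.$$

Equation (A.10) says that $d\phi=\zeta^Td\psi$. The map $\psi$ has surjective derivative and convex fibers. Hence $\phi=\Phi\circ\psi$ for a differentiable $\Phi$, and $\zeta=(\nabla\Phi)\circ\psi$. In other words, $\ell_k(\theta_k;z,\cdot)$ depends only on the conditional law of $y_k$ at this particular $z$.

Let $\theta_k'$ assign that same law to $y_k$ at every value of $y_{<k}$. It lies in the $k$th factor of $U$ for all $z$ in Case I, and for all $z$ near zero in Case II. Replacing $\theta_k^0$ by $\theta_k'$ in $\theta^0$ produces a product distribution. Assumption **b** therefore gives

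$$\ell_k(\theta_k;z,y_k)=\ell_k(\theta'_k;z,y_k)=w_k\log\frac{q(y_k\mid z)}{q^0_k(y_k)}.$$

In Case II the two outer expressions are polynomials in $(z,y_k)$, so their equality extends to all $z$. Thus $T=T^*$ on $U$, contradicting the definition of $\rho^*$. ∎

**Proof of Theorem 3.1** It remains to derive (iii) from (i) or (ii). First let $1>w_1>\cdots>w_n>0$. By Lemma A.1 or A.3, (S) holds. We work at $q^0$.

Differentiating **b** along product distributions shows that every score depending only on $y_j$ belongs to $\mathcal E_{w_j}$. Let $\mathcal S_k$ be the space of scores depending only on $y_{\le k}$. We claim that

$$\mathcal S_k\subseteq\mathcal E_{w_1}\oplus\cdots\oplus\mathcal E_{w_k}. \tag{A.11}$$

In Case I, $\mathcal S_k$ is spanned by $\mathcal S_{k-1}$, the scores of $y_k$, and products of one member of each. The claim follows by induction, on splitting the first factor into eigenvectors and using (A.5). In Case II it follows by applying (A.5) to $y_iy_j$.

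Taking $k=n$ shows that the $w_j$ are the only eigenvalues at $q^0$. By **d**, their multiplicities $r_j$ are locally constant. They are therefore constant on the connected set $1>w_1>\cdots>w_n>0$.

Let $w_{k+1},\ldots,w_n$ tend to zero within this set. By **d**, the operator for the limiting weights has rank $r_1+\cdots+r_k$. By **c**, its range lies in $\mathcal S_k$. So $r_1+\cdots+r_k\le\dim\mathcal S_k$, and (A.11) is an equality.

Hence $\mathcal E_{w_k}$ is the range of $Q_k$, and $T=T^*$ at $q^0$. Lemma A.5 gives

$$\ell_w(q,y)-\ell_w(q^0,y)=\ell_w^*(q,y)-\ell_w^*(q^0,y).$$

Other strict orderings follow by relabelling, and all remaining weights follow by continuity. ∎

**Proof of Theorem 3.2** Again (S) holds. At $q^0$, assumption **b** gives $y_i,\,y_i^2-1\in\mathcal E_{w_i}$, and (A.5) gives $y_iy_j\in\mathcal E_{w_i}+\mathcal E_{w_j}$ for $i\ne j$. As in Step 4 of Lemma A.3, $y_iy_j$ is an eigenvector, with eigenvalue $w_i$ or $w_j$. Write $i\prec j$ when the eigenvalue is $w_j$.

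If $i\prec j\prec k\prec i$, then $y_iy_j$, $y_jy_k$ and $y_ky_i$ have three different eigenvalues. Their product has mean one, contradicting (S). Thus $\prec$ is a total order. After relabelling in this order, $T=T^*$ at $q^0$, and Lemma A.5 gives (3.1). ∎

**Proof of Theorem 3.3** Suppose that (3.2) holds. Information unbiasedness says that the operator of each $\log L_k$ is an orthogonal projection $P_k$. These projections sum to $I$, so they are mutually orthogonal, and their ranks are constant by continuity. Thus $T=\sum_k\lambda_kP_k$ has constant eigenvalues, and **f** holds.

Conversely, assume **f**. Then (S) holds, and each spectral projection $P=P_k$ is a fixed polynomial in $T$ that satisfies (A.9) on all of $\mathcal Q$. The uniqueness statement in Lemma A.4 proves (ii). From (A.9),

$$\partial_c\{F''(Pa,b)\}=F'''(Pa,Pb,Pc)+F'''(\bar Pa,Pb,Pc)+F'''(Pa,\bar Pb,Pc)+F'''(Pa,Pb,\bar Pc). \tag{A.12}$$

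This is symmetric in $a,b,c$. The parameter set is convex, so two applications of the Poincaré lemma give a function $H_k$ with $H_k''=F''P_k$. Adjust the affine parts so that $\sum_kH_k=F$, and define $\log L_k$ from $H_k$ by (A.1). Each $\log L_k$ is information unbiased, and (3.2) follows.

For (i), write $L=L_k$. We have $\partial_aL=L\cdot(Pa)$ and

$$L^{-1}\partial_a\partial_bL=\partial_a\partial_b\log L+(Pa)(Pb).$$

The right side has mean zero. For $c$ in the range of $\bar P$, its covariance with $c$ is $(H_k)_{abc}-F'''(Pa,Pb,c)$, which vanishes by (A.12). So it lies in the range of $P$.

Thus the second derivatives of $L$ lie in the span $\mathcal W$ of its first derivatives. Since $\mathcal W$ has constant dimension, it does not vary with $q$, and $L$ stays in a fixed translate of $\mathcal W$. Unbiasedness gives $E_q(g/L)=0$ for all $g\in\mathcal W$. By concavity, $L$ maximizes $E_q\log L$ over the positive members of this translate. ∎

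**Proof of Corollary 3.4** Nested sets give an operator of the form (A.4), with real coefficients, so **f** holds.

Conversely, either **f** or information unbiasedness implies (S). Choose a product distribution and centered functions $g_j(y_j)$ with $Eg_j^3\ne0$. For nonempty $A$, the score $g_A=\prod_{j\in A}g_j$ is an eigenvector with eigenvalue $\lambda(A)=\sum_{S\supseteq A}c_S$.

Take $a=g_A$, $b=g_B$ and $c=g_{A\cup B}$. Then $F_{abc}\ne0$, and

$$H_{abc}=-\sum_Sc_S\,E\{E(a\mid y_S)E(b\mid y_S)E(c\mid y_S)\}=\lambda(A\cup B)F_{abc}.$$

Hence (S) gives $\lambda(A\cup B)\in\{\lambda(A),\lambda(B)\}$.

There must be an index $j$ such that $\lambda(A)=\lambda(\{1,\ldots,n\})$ for every $A$ containing $j$. Otherwise the full set would be a union of sets whose values all differ from its own. Place this $j$ last, and repeat the argument on the remaining indices.

In the resulting order, $\lambda(A)$ depends only on the last element of $A$. Such a function $\lambda$ is produced by coefficients supported on initial segments. By Möbius inversion, $\lambda$ determines the $c_S$, so their support is nested. ∎

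**Proof of Corollary 3.5** Apply Theorem 3.1 on each grid. It shows that $\ell_w-\ell_w^*$ has the same value at every positive histogram as at the uniform density. The cell averages of any density in the class converge to it uniformly, and both criteria are continuous under this convergence. ∎

**Proof of Theorem 4.1** Unbiasedness in a covariance direction $A$ requires $\partial_Ac=-\frac12\operatorname{tr}(V\partial_A\Omega)$. Equality of mixed partial derivatives then gives

$$\operatorname{tr}(B\,\partial_A\Omega)=\operatorname{tr}(A\,\partial_B\Omega).$$

For (2.2), take $A=e_ie_i^T$ and $B=e_je_j^T$. The condition becomes $(w_i-w_j)\{(V^{-1})_{ij}\}^2=0$. It cannot hold for all $V$ when $w_i\ne w_j$. ∎

**Proof of Theorem 4.2** Order the observations by distance from $t$ and multiply by the inverse of the lower Cholesky factor of $V$. This gives blocks

$$z_k=Z_k\beta+b_k+\epsilon_k,\qquad k=1,\ldots,R,$$

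with independent standard normal errors. Condition (4.1) becomes $\sum_{k\le r}|b_k|^2\le\Delta_r$. Up to a constant, the nested likelihood is $-\frac12\sum_kw_k|z_k-Z_k\beta|^2$.

(i) Put $J_w=\sum_kw_kZ_k^TZ_k$. Then $J_{w^2}\preceq J_w$ and $J_w\succeq uI(u)$. Therefore

$$\operatorname{Var}(\hat\beta_w)=J_w^{-1}J_{w^2}J_w^{-1}\preceq J_w^{-1}\preceq u^{-1}I(u)^{-1}.$$

(ii) We use a convexity argument of the kind familiar from approximately linear models (Sacks and Ylvisaker, 1978). Write $\eta(t)=\xi^T\beta$. A linear estimator $a^Tz$ has finite maximum risk only if $Z^Ta=\xi$, and that risk is then $|a|^2+\max_b(a^Tb)^2$.

For $\nu_r\ge0$ with $\sum_r\nu_r\Delta_r=1$, put $M_k=\sum_{r\ge k}\nu_r$. Every feasible $b$ has $\sum_kM_k|b_k|^2\le1$. By the Cauchy–Schwarz inequality,

$$\max_b(a^Tb)^2\le\sum_k|a_k|^2/M_k,$$

where $0/0=0$ and $x/0=\infty$ for $x>0$.

Equality holds for some $\nu$. Indeed, $b=0$ is strictly feasible, so the Kuhn–Tucker conditions hold at a maximizer $b$ of $a^Tb$. After normalizing the multipliers, they read $a_k=\kappa M_kb_k$ and $\sum_kM_k|b_k|^2=1$. Both sides of the inequality then equal $\kappa^2$.

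The maximum risk of $a$ is therefore

$$\min_\nu\sum_k|a_k|^2/w_k,\qquad w_k=M_k/(1+M_k),$$

and these weights are nonincreasing.

The maximum risk is continuous and coercive on $\{Z^Ta=\xi\}$, so it has a minimizer $a^*$. Let $w$ be weights attaining the displayed minimum for $a^*$. Then $a^*$ also minimizes $\sum_k|a_k|^2/w_k$ subject to $Z^Ta=\xi$. Hence $a_k^*=w_kZ_kg$ for a vector $g$ with $J_wg=\xi$. For every maximizer $\hat\beta_w$,

$$a^{*T}z=g^T\sum_kw_kZ_k^Tz_k=g^TJ_w\hat\beta_w=\xi^T\hat\beta_w.\qquad∎$$
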